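\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{\bf\Large Learning a Single Vector of Lagrange Multipliers\\ Requires Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision problems with expectation constraints are commonly solved by attaching a price, or Lagrange multiplier, to each constraint and choosing for each individual the option with the largest net reward. Existing distribution-free guarantees for learning such a price vector need a sample size at least linear in the number $m$ of constraints, whereas $O(\log m)$ observations suffice for a mixture of price vectors. We show that, for general finite menus of options, a polynomial dependence on $m$ cannot be avoided. Every learner needs $\Omega(\sqrt m/\epsilon)$ observations to find one multiplier whose rule meets all constraints to within $\epsilon$. This holds even though ties have probability zero, an exactly feasible multiplier exists, and the learner has unlimited computing power. The proof combines a fingerprinting game that stays hard when the player can inspect every branch with a family of thresholds that the population agrees on but no small sample can locate. We also show that $O(m\log m/\epsilon^2)$ observations suffice for menus of any size. Consequences are given for static pricing and for stochastic convex optimization.
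\end{abstract}

\noindent{\it Keywords:} Adaptive data analysis; Constrained learning; Dual prices; Fingerprinting; Sample complexity.

\section{Introduction}

Many learning problems ask for a decision rule that maximizes an average reward subject to constraints on other averages. Examples include the allocation of advertisements (Devanur and Hayes, 2009; Feldman et al., 2010), the pricing of goods in limited supply (Hsu et al., 2016), and fair classification (Xian and Zhao, 2024). There are two main ways to learn such a rule. The first estimates one vector of Lagrange multipliers and applies it to everyone. The resulting rule is deterministic and can be implemented by posting prices once. The second varies the multiplier from one individual to the next, usually by multiplicative weights (Devanur et al., 2011; Agrawal and Devanur, 2015; Agarwal et al., 2018).

The guarantees for the two approaches differ exponentially in the number $m$ of constraints. The second needs only a logarithmic dependence on $m$. For the first, the requirements of Feldman et al.\ (2010) and Agrawal et al.\ (2014) are linear in $m$ up to logarithms, and that of Molinaro and Ravi (2014) is quadratic. Hsu et al.\ (2016) control over-demand with supplies of order $m/\epsilon^2$, and Teng and Wang (2026) learn static prices from about $m/\epsilon^2$ samples. These works use uniform convergence over price vectors. They leave open whether the polynomial dependence comes from this method or from the requirement of a single multiplier.

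Known lower bounds do not answer the question. Those of Agrawal et al.\ (2014) and Devanur et al.\ (2011) are logarithmic in $m$. Hsu et al.\ (2016) show that demand functions have VC dimension $\Omega(m)$, and Feldman (2016) shows that empirical minimization of a convex risk can need $\Omega(m)$ observations. These results rule out particular analyses or algorithms. Le et al.\ (2026) give a lower bound for the error in the dual objective of integer programs, but under the normalization used here that error can be made small with $O(\log m)$ observations.

Lower bounds of order $\sqrt m$ are known for answering $m$ adaptive statistical queries (Hardt and Ullman, 2014; Steinke and Ullman, 2015), and Livni (2024) carries such attacks over to the gradient estimates used by gradient descent. There are two obstacles to using them here. First, those attacks rely on an analyst who knows the population and reacts to each answer. A learner of multipliers sees the entire menu of each sampled individual, so it can try every sequence of answers before choosing one. Elder (2016) and Nissim et al.\ (2023) study analysts without private knowledge, and obtain lower bounds for restricted classes of mechanisms and for computationally bounded mechanisms, respectively. Second, when ties have probability zero, aggregate behavior is continuous in the multiplier. The learner can then give an answer between ``yes'' and ``no'' and split the population between branches of the attack.

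We overcome both obstacles. This paper makes four contributions:
\begin{itemize}
\item[(i)] {\it A Polynomial Lower Bound for All Learners:} An $\epsilon$-feasible multiplier requires $\Omega(\sqrt m/\epsilon)$ observations. To our knowledge, no lower bound polynomial in $m$ was previously known for arbitrary learners in the absence of ties.
\item[(ii)] {\it Fingerprinting without Private Knowledge:} We construct a game in which the player must itself report the population's average score. The analyst then holds no secret for the player to extract.
\item[(iii)] {\it Hidden Thresholds:} We show how a population can round a real number to a common bit, except near one point that a given number of its members cannot find.
\item[(iv)] {\it An Upper Bound Free of the Menu Size:} A perturbed sample program needs only $O(m\log m/\epsilon^2)$ observations. The sample complexity is therefore $m^{\Theta(1)}$ for each small fixed $\epsilon$.
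\end{itemize}
Our results have two limitations. They do not determine the exponent, which lies between $1/2$ and $1$. Also, the hard menus are finite but very large, and they use fractional quantities. The lower bound therefore does not cover small menus or the zero-one bundles of Hsu et al.\ (2016).

Section 2 defines the learning problem, and Section 3 constructs the hard distributions. Section 4 describes the learner used for the upper bound. Section 5 states the main theorems, Section 6 gives two applications, and Section 7 discusses open questions. All proofs are in the Supplementary Material.

\section{Preliminaries}

\subsection{Multiplier Rules}

An individual is described by a menu $Z=\{(v_o,x_o)\}_{o=1}^A$ drawn from an unknown distribution $P$. Option $o$ has reward $v_o\in\mathbb R$ and constraint vector $x_o\in\mathbb R^m$. A rule $\D$ selects one option from each menu, possibly at random, and has value $\V(\D)=E\{v_{\D(Z)}\}$. The target is
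\[
\V^*=\max_{\D}\ \V(\D)\quad\text{subject to}\quad E\{x_{\D(Z)}\}=0 .
\]
Parity constraints have this form. Capacity constraints are treated in Section 6.

For $p\in\mathbb R^m$, define the multiplier rule, its constraint function, and the dual objective by
\[
\D_p(Z)=\arg\max_o\{v_o-\langle p,x_o\rangle\},\quad
G(p)=E\{x_{\D_p(Z)}\},\quad
F(p)=E\max_o\{v_o-\langle p,x_o\rangle\}.
\]
Ties go to the smallest index. Let $\mathcal P_m$ be the class of distributions that satisfy the following conditions for some finite $A$.
\begin{enumerate}
\item[(C1)] Every option has $v_o\in[0,1]$ and $x_o\in[-1,1]^m$.
\item[(C2)] Given $(x_o)_{o\le A}$, the vector $(v_o)_{o\le A}$ has a Lebesgue density.
\item[(C3)] The convex hull of $\{x_o\}_{o\le A}$ contains $[-1/2,1/2]^m$.
\end{enumerate}
Condition (C2) implies the usual assumption that ties have probability zero at every $p$ (Xian and Zhao, 2024; Teng and Wang, 2026). It places no bound on the density. Condition (C3) is a strong form of Slater's condition.

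\begin{proposition}\label{prop:basic}
Let $P\in\mathcal P_m$. Then $F$ is convex and continuously differentiable, with $\nabla F=-G$. There is a $p^*$ with $G(p^*)=0$ and $\|p^*\|_1\le2$. Moreover, for $0<\epsilon\le1/2$, any $p$ with $\|G(p)\|_\infty\le\epsilon$ satisfies $\V(\D_p)\ge\V^*-2\epsilon$.
\end{proposition}

The last claim rests on the standard Lagrangian comparison of Everett (1963), used for parity-constrained rules by Cui et al.\ (2026, Theorem 1). It shows that only feasibility needs to be studied.

\subsection{Learning a Multiplier}

\begin{definition}
(Sample complexity). A learner is a possibly randomized map from $n$ independent menus drawn from $P$ to a vector $\widehat p\in\mathbb R^m$. We call $\widehat p$ $\epsilon$-feasible if $\|G(\widehat p)\|_\infty\le\epsilon$. Let $n^*(m,\epsilon)$ be the smallest $n\ge1$ for which some learner returns an $\epsilon$-feasible vector with probability at least $2/3$ under every $P\in\mathcal P_m$.
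\end{definition}

We will interpret the coordinates of $\widehat p$ as answers to a sequence of questions, each depending on the earlier answers. The following example shows why continuity interferes with this plan.

\begin{example}\label{ex:split}
Suppose that each individual reads the $t$th answer as the sign of $p_t-e_t$, where the $e_t$ are tiny independent symmetric personal shocks, and that each sequence of readings leads to an unrelated question. Setting $p_t=0$ splits the population in half. After several such splits, the next population average mixes many unrelated questions and can be predicted without data. Shrinking the shocks does not help, because the learner knows where the split occurs.
\end{example}

\section{Methodology}

\subsection{A Sign Game in Which Every Branch Is Visible}

A node is a string in $\{-1,1\}^t$ with $0\le t<m$. A table $c$ assigns a sign $c(u)\in\{-1,1\}$ to each node $u$. For a distribution $Q$ on tables, let $\mu_Q(u)=E_Q\{c(u)\}$.

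\begin{definition}
(Sign game). A player observes $n$ independent complete tables from $Q$ and outputs, possibly at random, a path $w\in\{-1,1\}^m$. The path is $\eta$-valid for $Q$ if
\[
w_t\,\mu_Q(w_1,\ldots,w_{t-1})\ge-\eta\qquad\text{for all }t\le m .
\]
\end{definition}

Thus the player must report the sign of each mean along its own path, unless that mean is small.

We now construct a random $Q$. Let $T=\lfloor m/2\rfloor$ and $H=10\sqrt T$, and write the first $2T$ answers as $(a_1,b_1,\ldots,a_T,b_T)$. We call $u_t=(a_1,b_1,\ldots,a_{t-1},b_{t-1})$ a probe node and $(u_t,a_t)$ a tracking node. For every probe node $u$ in the tree, draw $\theta_u$ independently and uniformly from $[-1,1]$. Given $\theta$, an individual has independent signs $y_u$ with $E(y_u)=\theta_u$. Along any path, define
\[
\sigma_t=\sum_{s\le t}a_sy_{u_s},\qquad M_t=\sum_{s\le t}a_s\theta_{u_s},\qquad C_t=\sum_{s\le t}b_s .
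\]
These are the individual's score, the population's mean score, and the center reported by the player. The individual is \emph{active} at $u_t$ if
\[
|\sigma_s-C_s|\le2H+2\qquad\text{for all }0\le s<t .
\]
An individual who is active at $u_t$ has the table entries
\[
c(u_t)=y_{u_t},\qquad c(u_t,a_t)=\operatorname{sign}(\sigma_t-C_{t-1}),
\]
where $\operatorname{sign}(0)=1$. All other entries equal $1$, including those of the last round when $m$ is odd. Denote the law of this table by $Q_\theta$.

Activity is decided without reference to $\theta$, so inspecting other branches reveals nothing about $\theta_{u_t}$. The tracking nodes nevertheless force the reported center to follow the mean score.

\begin{lemma}\label{lem:track}
If a path is $(1/40)$-valid for $Q_\theta$, then $|C_t-M_t|\le H+2$ and $a_t\theta_{u_t}\ge-1/20$ for all $1\le t\le T$.
\end{lemma}

\begin{proposition}\label{prop:game}
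Let $1\le n\le\sqrt T/720$. For every player, the probability that its path is $(1/40)$-valid for $Q_\theta$ is at most $3/\sqrt T$. The probability is over $\theta$, the tables, and the player's randomness.
\end{proposition}

The reason is that accurate answers raise the scores of the sampled individuals above the population mean by a total of order $T$. Each of them can absorb only $O(\sqrt T)$ before becoming inactive. This accounting follows Tardos (2003) and Steinke and Ullman (2015). Their scores are centered by parameters known to the analyst, and the tracking nodes replace that knowledge.

\subsection{Hidden Thresholds}

By continuity, a splitting point as in Example~\ref{ex:split} must exist. We make it hard to find.

Fix $\gamma\in(0,1)$ and an integer $R$, and let $K=2^R$. Identify $i\in\{1,\ldots,K\}$ with the $R$ binary digits of $i-1$, most significant first. Given a threshold $j\in\{1,\ldots,K\}$, an individual erases each digit position independently with probability $\gamma$. Its \emph{reader} $r:\{0,\ldots,K+1\}\to\{-1,1\}$ has $r(0)=-1$ and $r(K+1)=1$. For $1\le i\le K$, the reader finds the first unerased position at which $i$ and $j$ differ. It returns $1$ if $i$ has digit $1$ there, and returns $-1$ if $i$ has digit $0$ there or no such position exists.

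\begin{lemma}\label{lem:reader}
(a) For fixed $j$ and $i\ne j$, we have $r(i)=\operatorname{sign}(i-j)$ with probability at least $1-\gamma$.

(b) Let $j$ be uniform, and draw $n$ readers independently given $j$. If a set $I$ of at most two indices is computed from these readers and independent randomness, then $\Pr(j\in I)\le2(1-\gamma^n/2)^R$.
\end{lemma}

Thus the population compares any fixed index with $j$ almost unanimously, while for large $R$ a sample of $n$ readers cannot find $j$. Part (a) uses the fact that a comparison is decided by one digit, as in communication lower bounds for the greater-than function (Miltersen et al., 1998).

\subsection{Embedding the Game in a Menu}

Fix $m$, $n$ and $\alpha\in(0,1/4]$. Set $\gamma=\alpha/(2m)$, choose $R\ge4$ such that $2m(1-\gamma^n/2)^R\le1/100$, and let $K=2^R$.

We first describe one coordinate. Cover the real line by the cells
\[
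B_0=(-\infty,1],\qquad B_i=[i,i+1]\quad(1\le i\le K),\qquad B_{K+1}=[K+1,\infty).
\]
For a sign $c$, let $h(0,c)=1$, $h(K+1,c)=-1$, and $h(i,c)=c$ for $1\le i\le K$. Define
\[
x(i,c)=\frac{h(i,c)}2+\alpha\Big(1-\frac{2i}{K+1}\Big),\qquad
\kappa(i,c)=-\sum_{k=1}^ik\,\{x(k-1,c)-x(k,c)\}.
\]
At price $q$, the index $i$ maximizes $\kappa(i,c)-qx(i,c)$ exactly when $q\in B_i$. The first term of $x(i,c)$ carries the table entry. The second makes the chosen index record the cell in which the price lies.

Now fix a distribution $Q$ on tables and thresholds $j=(j_1,\ldots,j_m)$. An individual draws a table $c$ from $Q$ and, independently, readers $r_1,\ldots,r_m$ for these thresholds. Its options are the vectors $\boldsymbol i\in\{0,\ldots,K+1\}^m$. Write $c_t(\boldsymbol i)=c\{r_1(i_1),\ldots,r_{t-1}(i_{t-1})\}$ and $\lambda=\alpha/\{8(K+1)^2\}$, and set
\begin{equation}\label{eq:menu}
(x_{\boldsymbol i})_t=x\{i_t,c_t(\boldsymbol i)\},\qquad
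v_{\boldsymbol i}=\frac12+\sum_{t=1}^m\lambda^t\kappa\{i_t,c_t(\boldsymbol i)\}+\lambda^{m+1}e_{\boldsymbol i},
\end{equation}
where the $e_{\boldsymbol i}$ are independent and uniform on $[0,1]$. Denote the law of this menu by $P_{Q,j}$.

For $p\in\mathbb R^m$, let $I_t(p)$ be the set of indices $i$ such that $B_i$ is within distance $1/4$ of $p_t/\lambda^t$. It consists of one index or two consecutive indices.

\begin{lemma}\label{lem:menu}
We have $P_{Q,j}\in\mathcal P_m$, and all rewards are within $\alpha/16$ of $1/2$. For every menu \eqref{eq:menu} and every $p\in\mathbb R^m$, the option $\boldsymbol i$ chosen by $\D_p$ satisfies $i_t\in I_t(p)$ for all $t$.
\end{lemma}

\begin{proposition}\label{prop:reduce}
For every learner using $n$ menus there is a player using $n$ tables with the following property. For every $Q$ and $\epsilon>0$, if $j$ is uniform and the menus are drawn from $P_{Q,j}$, then
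\[
\Pr(\widehat p\text{ is $\epsilon$-feasible})\le\Pr\{\text{the player's path is $(2\epsilon+4\alpha)$-valid for }Q\}+\frac1{100}.
\]
\end{proposition}

\section{Estimation Procedure}

Upper bounds that grow with the number of options say little about the menus above. To show that $n^*(m,\epsilon)$ is finite and polynomial, we perturb the right-hand side of the sample program. In the dual this is objective perturbation (Kalai and Vempala, 2005; Chaudhuri et al., 2011). Given menus $Z_\ell=\{(v_{\ell o},x_{\ell o})\}_o$ for $\ell=1,\ldots,n$, let $\eta=\epsilon/12$ and proceed as follows.
\begin{itemize}
\item Step 1: Draw $\xi\in\mathbb R^m$ from the density $\varphi(\xi)\propto\exp(-\eta\|\xi\|_1/m)$.
\item Step 2: Over probability vectors $(\pi_{\ell o})_o$, one for each $\ell$, solve
\begin{equation}\label{eq:lp}
\max\ \sum_{\ell,o}\pi_{\ell o}v_{\ell o}\quad\text{subject to}\quad\sum_{\ell,o}\pi_{\ell o}x_{\ell o}=\xi .
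\end{equation}
\item Step 3: If \eqref{eq:lp} is infeasible, return $\widehat p=0$. Otherwise return the minimizer of least Euclidean norm of the dual objective $\sum_\ell\max_o\{v_{\ell o}-\langle p,x_{\ell o}\rangle\}+\langle p,\xi\rangle$.
\end{itemize}

\section{Theoretical Results}

Our main result follows from Propositions~\ref{prop:game} and~\ref{prop:reduce}. The constants have not been optimized.

\begin{theorem}\label{thm:lower}
Let $m\ge2\cdot720^2$, $0<\epsilon\le1/160$ and $c_0=2\times10^{-7}$. If $1\le n\le c_0\sqrt m/\epsilon$, then for every learner there is a $P\in\mathcal P_m$ under which
\[
\Pr\{\|G(\widehat p)\|_\infty\le\epsilon\}\le\frac1{10}.
\]
Moreover, $P$ can be chosen so that all rewards are within $\epsilon/32$ of $1/2$.
\end{theorem}

Theorem~\ref{thm:lower} places no restriction on how $\widehat p$ is computed or on its norm. In particular, it applies to regularization, sample splitting and Bayesian procedures. The hard menus satisfy $\log\log A=O\{n\log(m/\epsilon)\}$, so the theorem is compatible with upper bounds that grow with $\log A$.

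\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$ and $n\ge288\,m\log(4m/\delta)/\epsilon^2$. For every $P\in\mathcal P_m$, the procedure of Section 4 returns an $\epsilon$-feasible vector with probability at least $1-\delta$.
\end{theorem}

For $m$ and $\epsilon$ as in Theorem~\ref{thm:lower}, we conclude that
\[
\frac{c_0\sqrt m}{\epsilon}<n^*(m,\epsilon)\le\Big\lceil\frac{288\,m\log(12m)}{\epsilon^2}\Big\rceil .
\]
Hence the exponential gap between a single multiplier and a mixture of multipliers belongs to the problem, and no refinement of uniform convergence can remove it for general menus.

\section{Applications}

\subsection{Static Prices}

Consider a market with $2m$ divisible goods, each with supply $1/2$ per buyer. A buyer has a finite list of bundles in $[0,1]^{2m}$, with values that satisfy (C2). At posted nonnegative prices, the buyer takes a bundle that maximizes value minus payment, or buys nothing. Welfare is the expected value of the chosen bundle. Let $\mathrm{OPT}$ be the largest welfare of an allocation rule whose expected demand respects the supplies.

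\begin{corollary}\label{cor:market}
Let $m$, $\epsilon$ and $n$ be as in Theorem~\ref{thm:lower}. For every method that computes prices from $n$ sampled buyers, there is such a market in which, with probability at least $9/10$, either some expected demand exceeds $1+\epsilon/4$ times the supply or welfare is below $(1-\epsilon/4)\mathrm{OPT}$.
\end{corollary}

A market of $n$ buyers holds $n/2$ units of each good. Prices learned in one such market therefore need supplies of order at least $\sqrt m/\epsilon$ to be reliable on the population.

\subsection{Small Gradients in Stochastic Convex Optimization}

The loss $f(p;Z)=\max_o\{v_o-\langle p,x_o\rangle\}$ is convex and $1$-Lipschitz in the $\ell_1$ norm. Proposition~\ref{prop:basic} and Theorem~\ref{thm:lower} give the following at once.

\begin{corollary}
Consider convex losses on $\mathbb R^m$ that are $1$-Lipschitz in the $\ell_1$ norm, whose risk $F$ is continuously differentiable and has a minimizer in the $\ell_1$ ball of radius $2$. For $m$ and $\epsilon$ as in Theorem~\ref{thm:lower}, finding $\widehat p$ with $\|\nabla F(\widehat p)\|_\infty\le\epsilon$ with probability $2/3$ requires $\Omega(\sqrt m/\epsilon)$ samples, even if each sampled loss function is revealed completely.
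\end{corollary}

For the same class, mirror descent attains excess risk $\epsilon$ with $O(\log m/\epsilon^2)$ samples (Nemirovski et al., 2009). Stationarity is thus exponentially harder than minimization in this geometry. By contrast, for smooth risks in Euclidean geometry, Foster et al.\ (2019) find small gradients with $\epsilon^{-2}$ samples, up to logarithmic factors that involve the smoothness constant.

\section{Discussion}

We have shown that a single nearly feasible multiplier cannot in general be learned from a number of observations polylogarithmic in the number of constraints. Convexity and the absence of ties guarantee that a good multiplier exists, but they do not prevent a menu from encoding a long adaptive interaction.

Three questions remain. The first is the exact exponent of $m$. The sign game can be won with about $\sqrt m$ tables by the mechanisms of Bassily et al.\ (2016), so a stronger lower bound needs a different game. The second is whether a polynomial lower bound holds for zero-one bundles. Our readers use about $\gamma^{-n}$ digits, far more than a choice among $2^m$ bundles can record. The third is whether the bound survives when only the average violation over the constraints must be small. Lemma~\ref{lem:track} uses every tracking answer, so our proof does not cover that case.

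\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:basic}}

By (C2), for each $p$ the maximizing option is almost surely unique. The Lipschitz convex function $f(\cdot\,;Z)$ is then differentiable at $p$ with gradient $-x_{\D_p(Z)}$. Dominated convergence gives $\nabla F=-G$, and a differentiable convex function on $\mathbb R^m$ is continuously differentiable. By (C1) and (C3), $F(p)\ge\|p\|_1/2$ and $F(0)\le1$. Hence $F$ has a minimizer $p^*$, which satisfies $\|p^*\|_1\le2$ and $G(p^*)=0$.

The rule $\D_p$ maximizes $\V(\D)-\langle p,E\{x_{\D(Z)}\}\rangle$ over all rules. It therefore has the largest value among rules with $E\{x_{\D(Z)}\}=G(p)$. In particular, $\V(\D_{p^*})=\V^*$. Suppose that $\|G(p)\|_\infty\le\epsilon$. By (C3), some randomized rule has mean constraint vector $G(p)/(2\epsilon)$. Use that rule with probability $2\epsilon$ and $\D_{p^*}$ otherwise. The mixture has mean constraint vector $G(p)$ and value at least $(1-2\epsilon)\V^*\ge\V^*-2\epsilon$. \qed

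\section{Proofs for the Sign Game}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Fix $\theta$ and a valid path, and draw a new individual. The increments of $\sigma_t-M_t$ are independent, with mean zero and variance at most one. By Kolmogorov's maximal inequality, the event
\[
\mathcal E=\Big\{\max_{t\le T}|\sigma_t-M_t|\le H\Big\}
\]
has probability at least $1-T/H^2=0.99$.

We prove $|C_t-M_t|\le H+2$ by induction, starting from $C_0=M_0=0$. Suppose that it holds at all times before $t$. On $\mathcal E$ we then have $|\sigma_s-C_s|\le2H+2$ for $s<t$, so the individual is active at $u_t$. Put $d=M_t-C_{t-1}$. Then $|d|\le H+3$ and $M_t-C_t=d-b_t$.

If $d>H$, then $\sigma_t-C_{t-1}>0$ on $\mathcal E$, so $\mu_{Q_\theta}(u_t,a_t)\ge0.98$. Validity forces $b_t=1$, and hence $|d-b_t|\le H+2$. The case $d<-H$ is symmetric. If $|d|\le H$, then $|d-b_t|\le H+1$. This completes the induction.

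On $\mathcal E$ the individual is active at every $u_t$, so $c(u_t)=y_{u_t}$. Thus $|\mu_{Q_\theta}(u_t)-\theta_{u_t}|\le0.02$, and validity gives $a_t\theta_{u_t}\ge-0.025-0.02\ge-1/20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
{\it Step 1: every valid path has a large mean score.} Along a fixed sequence $(a_1,b_1,\ldots,a_T,b_T)$, the variables $a_t\theta_{u_t}$ are independent and uniform on $[-1,1]$. By Markov's inequality, the probability that all of them are at least $-1/20$ while $M_T\le T/20$ is at most
\[
e^{T/2}\Big(\frac12\int_{-1/20}^{1}e^{-10z}\,dz\Big)^T\le\Big(\frac e{20}\Big)^T .
\]
There are $4^T$ such sequences. By Lemma~\ref{lem:track}, outside an event $\mathcal B$ of probability at most $(e/5)^T$, every $(1/40)$-valid path has $M_T>T/20$.

{\it Step 2: the posterior distribution.} Let $\mathcal F$ be generated by the player's randomness and by the signs $y^\ell_u$ of each sampled individual $\ell$ at all probe nodes $u$ where $\ell$ is active. Whether $\ell$ is active at a node is determined by its signs at the earlier probe nodes where it is active. The sampled tables, and hence the player's path, are therefore $\mathcal F$-measurable. For the same reason, the likelihood of the observed signs is
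\[
\prod_u\ \prod_{\ell\text{ active at }u}\frac{1+y^\ell_u\theta_u}{2}.
\]
Let $k_u$ be the number of sampled individuals active at $u$, and let $Y_u$ be the sum of their signs. Given $\mathcal F$, the $\theta_u$ are independent, and $(1+\theta_u)/2$ has the beta distribution with parameters $1+(k_u+Y_u)/2$ and $1+(k_u-Y_u)/2$. Consequently,
\[
E(\theta_u\mid\mathcal F)=\frac{Y_u}{k_u+2},\qquad\operatorname{Var}(\theta_u\mid\mathcal F)\le\frac1{k_u+3}.
\]
This is the posterior form of the fingerprinting lemma for a uniform prior (Bun et al., 2017). Along the player's path, define
\[
\Delta=\sum_{t=1}^Ta_t\{Y_{u_t}-(k_{u_t}+2)\theta_{u_t}\}.
\]
Given $\mathcal F$, the summands are independent, with mean zero and variance at most $n+2$. Hence $E(\Delta^2)\le T(n+2)$.

{\it Step 3: a valid path makes $\Delta$ very negative.} Let $\tau_\ell\ge1$ be the last $t\le T$ such that $\ell$ is active at $u_t$. An inactive individual stays inactive, so
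\[
\Delta=\sum_{\ell=1}^n(\sigma^\ell_{\tau_\ell}-M_{\tau_\ell})-2M_T .
\]
Suppose that the path is valid and that $\mathcal B$ does not occur. At time $s=\tau_\ell-1$, activity gives $|\sigma_s^\ell-C_s|\le2H+2$, and Lemma~\ref{lem:track} gives $|C_s-M_s|\le H+2$. One further step changes $\sigma^\ell-M$ by at most $2$. Thus $\sigma^\ell_{\tau_\ell}-M_{\tau_\ell}\le3H+6\le36\sqrt T$, and
\[
\Delta\le36n\sqrt T-\frac T{10}\le-\frac T{20}.
\]
By Chebyshev's inequality, the probability of a valid path is at most
\[
\Big(\frac e5\Big)^T+\frac{400(n+2)}{T}\le\frac1{\sqrt T}+\frac{1200\,n}{T}\le\frac3{\sqrt T}.\qedhere
\]
\end{proof}

\section{Proofs for the Embedding}

\begin{proof}[Proof of Lemma~\ref{lem:reader}]
(a) The claim is immediate for $i\in\{0,K+1\}$. Otherwise the first position at which $i$ and $j$ differ determines their order. The reader is correct whenever that position is not erased.

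(b) Condition on the erased sets, on the independent randomness, and on the digits of $j$ that are unerased for at least one reader. This determines all the readers, and hence $I$. The remaining $N$ digits of $j$ are still uniform, so $j\in I$ has conditional probability at most $2\cdot2^{-N}$. Since $N$ is binomial with parameters $R$ and $\gamma^n$, we have $E(2^{-N})=(1-\gamma^n/2)^R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Let $d_i(c)=x(i-1,c)-x(i,c)$ for $1\le i\le K+1$. Since $h(i,c)$ is nonincreasing in $i$, we have $d_i(c)\ge2\alpha/(K+1)$. The $d_i(c)$ sum to $1+2\alpha$, so $|\kappa(i,c)|\le2(K+1)$ and
\[
|v_{\boldsymbol i}-1/2|\le4(K+1)\lambda+\lambda\le\frac{\alpha}{K+1}\le\frac\alpha{16}.
\]
Together with $|x(i,c)|\le1/2+\alpha$, this gives (C1). The variables $e_{\boldsymbol i}$ give (C2). The options in $\{0,K+1\}^m$ have the vertices of $[-1/2-\alpha,1/2+\alpha]^m$ as their constraint vectors, which gives (C3).

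Write $U(i,c,q)=\kappa(i,c)-qx(i,c)$ and $\phi(c,q)=\max_iU(i,c,q)$. Then
\begin{equation}\label{eq:incr}
U(i,c,q)-U(i-1,c,q)=d_i(c)\,(q-i),
\end{equation}
so $i$ attains the maximum exactly when $q\in B_i$. The functions $\phi(1,\cdot)$ and $\phi(-1,\cdot)$ agree on $B_0$. Their slopes differ by one on $[1,K+1]$ and agree on $B_{K+1}$. Hence
\begin{equation}\label{eq:close}
|\phi(1,q)-\phi(-1,q)|\le K\qquad\text{for all }q\in\mathbb R .
\end{equation}

Put $q_t=p_t/\lambda^t$. The net reward of option $\boldsymbol i$ is
\[
\frac12+\sum_{t=1}^m\lambda^tU\{i_t,c_t(\boldsymbol i),q_t\}+\lambda^{m+1}e_{\boldsymbol i}.
\]
Let $\boldsymbol i$ be the chosen option and fix $t$. Compare it with an option $\boldsymbol i'$ that agrees with $\boldsymbol i$ before $t$ and has $q_s\in B_{i'_s}$ for all $s\ge t$. The terms before $t$ coincide, and $c_t(\boldsymbol i')=c_t(\boldsymbol i)$. By \eqref{eq:close}, for $s>t$ the $s$th term of $\boldsymbol i$ exceeds that of $\boldsymbol i'$ by at most $\lambda^sK$. Optimality of $\boldsymbol i$ therefore gives
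\[
\phi\{c_t(\boldsymbol i),q_t\}-U\{i_t,c_t(\boldsymbol i),q_t\}
\le\sum_{s=t+1}^m\lambda^{s-t}K+\lambda^{m+1-t}\le(2K+1)\lambda<\frac{\alpha}{4(K+1)} .
\]
If $q_t$ were farther than $1/4$ from $B_{i_t}$, then by \eqref{eq:incr} moving the index one step toward $q_t$ would increase $U$ by more than $\alpha/\{2(K+1)\}$. This contradicts the last display, so $i_t\in I_t(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
The player draws $j$ uniformly. For each of its $n$ tables it draws readers and variables $e_{\boldsymbol i}$, and it forms the menu \eqref{eq:menu}. Given $j$, these menus are an independent sample from $P_{Q,j}$. The player runs the learner on them to obtain $\widehat p$. It outputs $w_t=1$ if $\min I_t(\widehat p)>j_t$, and $w_t=-1$ otherwise.

The menus depend on $j_t$ only through the $n$ readers of round $t$, and all their other ingredients are independent of $j_t$ and of those readers. By Lemma~\ref{lem:reader}(b) and the choice of $R$, with probability at least $99/100$ we have $j_t\notin I_t(\widehat p)$ for every $t$.

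Fix $j$ and $\widehat p$ with this property. Since the indices in $I_t(\widehat p)$ are consecutive, each $i\in I_t(\widehat p)$ satisfies $\operatorname{sign}(i-j_t)=w_t$. Draw a new individual from $P_{Q,j}$, with table $c$, and let $\boldsymbol i$ be its chosen option. Let $\mathcal R$ be the event that $r_t(i)=w_t$ for all $t$ and all $i\in I_t(\widehat p)$. By Lemma~\ref{lem:reader}(a), $\Pr(\mathcal R^c)\le2m\gamma=\alpha$.

On $\mathcal R$, Lemma~\ref{lem:menu} gives $r_t(i_t)=w_t$ for all $t$. Thus $c_t(\boldsymbol i)=c(w_{<t})$, where $w_{<t}=(w_1,\ldots,w_{t-1})$. If $w_t=1$, then $i_t\ne0$, so $h\{i_t,c(w_{<t})\}\le c(w_{<t})$. If $w_t=-1$, then $i_t\ne K+1$, so the reverse inequality holds. Off $\mathcal R$ we use $|(x_{\boldsymbol i})_t|\le1/2+\alpha$. In all cases,
\[
w_t\,(x_{\boldsymbol i})_t\le\frac12w_t\,c(w_{<t})+\alpha+\mathbf 1(\mathcal R^c).
\]
Taking expectations over the new individual yields
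\[
w_t\,G_t(\widehat p)\le\frac12w_t\,\mu_Q(w_{<t})+2\alpha .
\]
If $\widehat p$ is $\epsilon$-feasible, then $w_t\mu_Q(w_{<t})\ge-2\epsilon-4\alpha$ for every $t$, as required.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\alpha=\epsilon/2$, $\rho=160\epsilon\le1$ and $n_0=\lfloor\sqrt T/720\rfloor\ge1$. Let $Q'_\theta$ draw a table from $Q_\theta$ with probability $\rho$, and a table of independent fair signs otherwise. Then $\mu_{Q'_\theta}=\rho\,\mu_{Q_\theta}$. A path that is $4\epsilon$-valid for $Q'_\theta$ is therefore $(1/40)$-valid for $Q_\theta$.

Given a learner, take the player of Proposition~\ref{prop:reduce} and run it on $n$ tables from $Q'_\theta$. The number $N$ of these tables that come from $Q_\theta$ has mean $\rho n\le160c_0\sqrt m\le\sqrt T/14400$, because $T\ge m/3$. By Markov's inequality,
\[
\Pr(N>n_0)\le\frac{\rho n}{n_0+1}\le\frac1{20}.
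\]
On $\{N\le n_0\}$, the run can be simulated by a player who holds only $n_0$ tables from $Q_\theta$. By Proposition~\ref{prop:game}, the path is $4\epsilon$-valid for $Q'_\theta$ with probability at most $1/20+3/\sqrt T$.

Since $2\epsilon+4\alpha=4\epsilon$, Proposition~\ref{prop:reduce} bounds the learner's success probability under $P_{Q'_\theta,j}$, averaged over $\theta$ and $j$, by
\[
\frac1{20}+\frac1{240}+\frac1{100}<\frac1{10}.
\]
Some fixed pair $(\theta,j)$ attains at most this average. By Lemma~\ref{lem:menu}, the corresponding distribution lies in $\mathcal P_m$ and has rewards within $\alpha/16=\epsilon/32$ of $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound a high moment by adding observations and using exchangeability, a device familiar from scenario optimization (Campi and Garatti, 2008).

First, for any sample size, almost surely \eqref{eq:lp} has at most one optimum for every right-hand side. Indeed, a nonunique optimum makes the objective constant along an edge of the feasible polytope. The possible edge directions form a finite set determined by the $x_{\ell o}$ alone. By (C2), the reward vector is almost surely orthogonal to none of them.

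Let $L=\log(4m/\delta)$ and $k=\lceil L/\eta\rceil$. Since $n\ge2mL/\eta^2$, we have $k\le\eta n$. Fix a coordinate $t$ and a sign $s$, and let $g(x)=(3+sx_t)/2\in[1,2]$. Draw $k$ further menus. For $z\in\mathbb R^m$, let $\pi^+(z)$ solve \eqref{eq:lp} for all $n+k$ menus with right-hand side $z$. Put $g_\ell(z)=\sum_o\pi^+_{\ell o}(z)g(x_{\ell o})$ and
\[
\Lambda(z)=\prod_{\ell=n+1}^{n+k}g_\ell(z)\Big/\Big\{\frac1{n+k}\sum_{\ell=1}^{n+k}g_\ell(z)\Big\}^k,
\]
with $\Lambda(z)=0$ if the program is infeasible. By uniqueness and exchangeability, $E\Lambda(z)$ is unchanged when the numerator is replaced by its average over all sets of $k$ indices. Maclaurin's inequality then gives $E\Lambda(z)\le1$.

Let $\mathcal S$ be the set of feasible right-hand sides for the first $n$ menus. For $z\in\mathcal S$, let $\widehat p(z)$ be the dual solution in Step 3. Let each added individual choose according to $\D_{\widehat p(z)}$, and let $b(z)$ be the sum of the $k$ chosen constraint vectors. Appending these choices to the optimum for the first $n$ menus gives a feasible solution at $z+b(z)$. This solution uses only options that maximize net reward at $\widehat p(z)$. It is therefore optimal and equals $\pi^+\{z+b(z)\}$.

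It follows that $z+b(z)$ determines $b(z)$. The map $z\mapsto z+b(z)$ is thus injective on $\mathcal S$, and it is a translation on each of finitely many measurable pieces. Also $\|b(z)\|_1\le km$, so $\varphi\{z+b(z)\}\ge e^{-k\eta}\varphi(z)$. Write $g_{\rm in}=(3+s\xi_t/n)/2$ and $g_{\rm out}=\{3+sG_t(\widehat p)\}/2$. At the point $\xi+b(\xi)$, the average in the denominator of $\Lambda$ is at most $g_{\rm in}+k/n$. The added menus are independent of $\xi$ and of the first $n$ menus, so
\[
1\ge E\int\Lambda(z)\varphi(z)\,dz
\ge e^{-k\eta}E\int_{\mathcal S}\Lambda\{z+b(z)\}\varphi(z)\,dz
\ge e^{-k\eta}E\Big\{\mathbf 1(\xi\in\mathcal S)\Big(\frac{g_{\rm out}}{g_{\rm in}+\eta}\Big)^k\Big\}.
\]
By Markov's inequality, the event that $\xi\in\mathcal S$ and $g_{\rm out}>e^{2\eta}(g_{\rm in}+\eta)$ has probability at most $e^{-k\eta}\le\delta/(4m)$. The union over the $2m$ pairs $(t,s)$ has probability at most $\delta/2$.

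Finally, $\Pr(\|\xi\|_\infty>\eta n)\le me^{-\eta^2n/m}\le\delta/2$. Outside these events, $\xi\in\mathcal S$ by (C3), and $g_{\rm out}\le\tfrac32e^{2\eta}(1+\eta)$ for every $(t,s)$. Since $\eta\le1/12$, we obtain $\|G(\widehat p)\|_\infty\le3(e^{3\eta}-1)\le12\eta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:market}]
Turn each option $(v,x)$ into the bundle $\{(\mathbf 1+x)/2,(\mathbf 1-x)/2\}$ with value $v$. At prices $(p^+,p^-)$, a buyer who buys takes the option chosen by $\D_p$, where $p=(p^+-p^-)/2$. A pricing method therefore defines a learner. Take the distribution that Theorem~\ref{thm:lower} provides for it.

Serving everyone according to $\D_{p^*}$ respects the supplies, so $\mathrm{OPT}\ge1/2-\epsilon/32$. Suppose that the learned prices meet both the demand and the welfare requirements, and let $\beta$ be the probability of a purchase. The welfare requirement gives
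\[
\beta\ge\Big(1-\frac\epsilon4\Big)\frac{1/2-\epsilon/32}{1/2+\epsilon/32}\ge1-\frac{3\epsilon}8 .
\]
The demand requirement for the $t$th pair of goods gives
\[
\beta+\big|E\{(x_{\D_p(Z)})_t\mathbf 1(\text{purchase})\}\big|\le1+\frac\epsilon4 .
\]
Hence $|G_t(p)|\le\epsilon/4+2(1-\beta)\le\epsilon$ for every $t$. By Theorem~\ref{thm:lower}, this has probability at most $1/10$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Beygelzimer, A., Dud\'ik, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. {\it ICML}.

Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. {\it SODA}.

Agrawal, S., Wang, Z., and Ye, Y. (2014). A dynamic near-optimal algorithm for online linear programming. {\it Operations Research} 62.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. {\it STOC}.

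Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: The price of online queries in differential privacy. {\it SODA}.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. {\it SIAM Journal on Optimization} 19.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. (2011). Differentially private empirical risk minimization. {\it Journal of Machine Learning Research} 12.

Cui, W., Su, W., Zeng, D., and Zhao, X. (2026). Learning optimal individualized decision rules with conditional demographic parity. arXiv preprint.

Devanur, N. R. and Hayes, T. P. (2009). The adwords problem: Online keyword matching with budgeted bidders under random permutations. {\it EC}.

Devanur, N. R., Jain, K., Sivan, B., and Wilkens, C. A. (2011). Near optimal online algorithms and fast approximation algorithms for resource allocation problems. {\it EC}.

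Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv preprint.

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. {\it Operations Research} 11.

Feldman, J., Henzinger, M., Korula, N., Mirrokni, V. S., and Stein, C. (2010). Online stochastic packing applied to display ad allocation. {\it ESA}.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. {\it NeurIPS}.

Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. {\it COLT}.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. {\it FOCS}.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016). Do prices coordinate markets? {\it STOC}. arXiv:1511.00925.

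Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. {\it Journal of Computer and System Sciences} 71.

Le, T. Q., Nguyen, A. T., and Nguyen, V. A. (2026). Provably data-driven Lagrangian relaxation for mixed integer linear programming. arXiv:2605.19052.

Livni, R. (2024). Making progress based on false discoveries. {\it ITCS}.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998). On data structures and asymmetric communication complexity. {\it Journal of Computer and System Sciences} 57.

Molinaro, M. and Ravi, R. (2014). The geometry of online packing linear programs. {\it Mathematics of Operations Research} 39. arXiv:1204.5810.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. {\it SIAM Journal on Optimization} 19.

Nissim, K., Stemmer, U., and Tsfadia, E. (2023). Adaptive data analysis in a balanced adversarial model. {\it NeurIPS}.

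Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. {\it COLT}.

Tardos, G. (2003). Optimal probabilistic fingerprint codes. {\it STOC}.

Teng, Y. and Wang, Y. (2026). Learning anonymous pricing for online resource allocation. arXiv:2606.26651.

Xian, R. and Zhao, H. (2024). A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

\endgroup
\end{document}
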